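# A nonlinear Céa lemma for overlapping free-knot B-splines from arbitrary initial knots, with polylogarithmic oversampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sums of overlapping tensor-product B-splines with free knots are very flexible trial spaces, but energy minimisation over them has only been known to converge locally. We prove a global result for symmetric coercive problems of order at most two, with homogeneous Dirichlet conditions, on Lipschitz unions of boxes in any fixed dimension $d$. The algorithm keeps at most $N$ B-splines of a fixed degree and alternates greedy insertion with an explicit relocation of the knots. Its only nonconvex subproblem is the placement of one B-spline. We assume that this subproblem is solved within a factor two and that integrals are exact. If $\theta=C_0m\log^{6d-3}(2N)/N\le 1/2$, the squared energy error after $k$ iterations is at most $1+4\theta$ times the best squared error attainable with $m$ arbitrary B-splines, plus $\theta^k$ times the initial squared error. No convexity, good initialisation, minimum mesh size, Gram matrix bound or regularity of the solution is required. The estimate is uniform for singularly perturbed reaction-diffusion equations. Without oversampling, the corresponding task is NP-hard already for linear splines in one dimension.

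## 1. Introduction

Céa's lemma guarantees that a Galerkin method finds the best approximation that a linear space can offer. For nonlinear spaces, the global minimiser of the energy has the same property, but an algorithm may never reach it. The relevant question is whether the *computed* solution is comparable with the best one.

Magueresse and Badia [1] obtained such an estimate for a scheme that alternates linear solves and mirror descent. Their nonlinear Céa lemma assumes uniformly positive definite Gram matrices, directional convexity of the reduced energy near its global minimisers, and an initial guess in that region. In [2] they applied it to one tensor-product patch of free-knot B-splines. A single patch is restrictive, because every knot line crosses the whole domain; the resulting loss of order at a re-entrant corner is observed in [3]. Sums of overlapping patches remove this restriction, but for them [2] establishes only local convergence.

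Global optimality is well understood when the admissible refinements are fixed in advance. Adaptive wavelet methods attain best $n$-term rates [4], also for tensor-product bases [5]. Adaptive isogeometric methods attain the best rates among admissible hierarchical meshes [6]. A linear finite element method for the planar Poisson problem is instance optimal among bisection meshes, up to data oscillation [7]. None of these results compares the computed solution with overlapping B-splines whose knots are arbitrary.

Greedy algorithms can search continuous dictionaries. Their general theory gives rates for functions with summable expansions [8] and has been applied to elliptic equations [9]. Comparisons with the best $m$-term error rely on restricted isometry or unconditionality [10, 11], which fail for B-splines with nearly coincident knots. Closest in spirit to our result are the histogram algorithms of [12]. They compete with arbitrary partitions into boxes at the price of polylogarithmically more pieces, but they fit discontinuous functions to samples, in norms without derivatives.

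### Contributions

We prove a nonlinear Céa lemma for overlapping free-knot B-splines that holds from every initial guess (Theorem 2). With $N=O(m\log^{6d-3}(2m))$ B-splines, the iterates approach, at a geometric rate, an error within a fixed factor of the best error over *all* sums of $m$ B-splines. The size $N$ depends neither on the accuracy nor on the knot spacings of the competitor. To our knowledge, this is the first global convergence result for these spaces.

The main step is a coarsening theorem in the energy norm (Theorem 1). Given a sum of $M$ B-splines, it explicitly produces a conforming sum of $O(m\log^{5d-2}(2M))$ B-splines whose error is within a constant of the best $m$-term error. The difficulty is that every direction is measured both with and without a derivative, while the knots may cluster on arbitrarily many scales. We handle this with a knot-adapted transform that is not a tensor product (Lemma 1).

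Alternating enrichment with coarsening follows [4], and the analysis of the enrichment follows [8]. Our algorithm differs from that of [1] in two ways: it searches globally over one B-spline at a time, and it uses more B-splines than the competitor. Section 4.4 explains why changes of both kinds are needed.

## 2. Abstract setting

### 2.1. Continuous problem

Fix integers $d,p\ge1$ and let $Q=(0,1)^d$. Let $\Omega\subset Q$ be a Lipschitz domain whose closure is a union of cells of a Cartesian grid of $\overline Q$. Examples are boxes, L-shaped domains and the Fichera domain. Functions are extended by zero.

Given $\kappa_0,\dots,\kappa_d\ge0$, not all zero, define
$$\|v\|_U^2=\sum_{t=0}^d\kappa_t^2\,\|\partial_tv\|^2,$$
where $\partial_0v=v$ and $\|\cdot\|$ is the $L^2$ norm. Let $U$ be the completion of $H^1_0(\Omega)$ in this norm. Let $\ell$ be a continuous linear form on $U$, and let $a$ be a symmetric bilinear form with
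$$\alpha\|v\|_U^2\le\|v\|_a^2:=a(v,v)\le\beta\|v\|_U^2,\qquad 0<\alpha\le\beta<\infty .$$
The solution $u^\star$ minimises $\mathcal J(v)=\frac12a(v,v)-\ell(v)$, and $\mathcal J(v)-\mathcal J(u^\star)=\frac12\|v-u^\star\|_a^2$.

This covers both model problems of [1]. Function approximation corresponds to $\kappa=(1,0,\dots,0)$. Uniformly elliptic diffusion-reaction with bounded measurable coefficients corresponds to $\kappa=(0,1,\dots,1)$. For $-\varepsilon^2\Delta u+u=f$, the choice $\kappa=(1,\varepsilon,\dots,\varepsilon)$ gives $\alpha=\beta=1$.

Logarithms are in base two. Constants $C,C_0,C_1,C_2\ge1$ depend only on $d$, $p$, $\Omega$ and $\beta/\alpha$. In particular, they do not depend on $\kappa$.

### 2.2. Overlapping free-knot spaces

A univariate B-spline of degree $p$ is determined by $p+2$ non-decreasing knots. We allow multiplicities up to $p$, so that it is continuous. For an open set $\mathcal O\subset Q$, let $\mathcal B(\mathcal O)$ be the set of tensor products of such B-splines with support in $\overline{\mathcal O}$. Define
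$$V_m(\mathcal O)=\Big\{\sum_{i=1}^mc_iB_i:\ c_i\in\mathbb R,\ B_i\in\mathcal B(\mathcal O)\Big\},\qquad V(\mathcal O)=\bigcup_mV_m(\mathcal O).$$
We write $V_m=V_m(\Omega)$ and $\sigma_m(v)=\inf_{w\in V_m}\|v-w\|_a$.

The set $V_m$ is the space of [2] in which every basis function has its own knots. It contains every space spanned by $m$ elements of $\mathcal B(\Omega)$. This includes sums of patches, hierarchical and locally refined B-spline spaces, sparse grids and layer-adapted tensor meshes with $m$ basis functions.

By a *spline* we mean a continuous piecewise polynomial of degree at most $p$ on $\mathbb R$, with finitely many breakpoints, that vanishes outside $(0,1)$. We repeatedly use the Curry–Schoenberg theorem [13]: a spline with $k$ breakpoints, supported in an interval, is a combination of at most $Ck$ B-splines supported in that interval.

## 3. Algorithm

### 3.1. Two-step algorithm

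**Algorithm 1.** Given integers $1\le m\le N$ and any $u_0\in V_N$, repeat for $k=0,1,\dots$:

1. Set $v\leftarrow\mathtt{Relocate}(u_k,m,N)$.
2. Apply $v\leftarrow\mathtt{Insert}(v)$ a total of $\lceil N/2\rceil$ times.
3. Choose any $u_{k+1}\in V_N$ with $\mathcal J(u_{k+1})\le\mathcal J(v)$.

Under the condition of Theorem 2, step 1 leaves at most $N/2$ B-splines, so $u_{k+1}=v$ is admissible. Step 3 also permits any amount of local knot optimisation that does not increase the energy, for instance by the scheme of [1].

### 3.2. Insertion of a B-spline

Adding the best multiple of $B\in\mathcal B(\Omega)$ to $v$ lowers the energy by
$$G_v(B)=\frac{(\ell(B)-a(v,B))^2}{2\,a(B,B)}.$$
The routine $\mathtt{Insert}(v)$ selects $B$ with
$$G_v(B)\ge\tfrac12\sup_{B'\in\mathcal B(\Omega)}G_v(B'). \tag{1}$$
It appends $B$ to the current list of B-splines and returns the minimiser of $\mathcal J$ over their span. This minimiser is unique even when the list is linearly dependent.

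We assume that the search (1) can be carried out and that $a$ and $\ell$ are evaluated exactly. The search has $d(p+2)$ unknowns, whatever the values of $m$ and $N$.

*Remark.* Suppose that the coefficients and the source term of a diffusion-reaction problem are piecewise polynomials of bounded degree on a Cartesian grid with $n$ breakpoints per direction. Fix the position of each knot of $B$ relative to these breakpoints, the grid of $\Omega$ and the knots of $v$, and fix which knots of $B$ coincide. Then $G_v$ is a rational function of the knots, of bounded degree. Thus (1) reduces to $O((n+N)^{d(p+2)})$ semialgebraic problems of bounded size.

### 3.3. Relocation of the knots

Relocation involves neither $a$ nor $\ell$. It uses a knot-adapted transform $(T,S)$, a wavelet basis and a projection $P$, which are provided by Lemmas 1–3 below. For $z\in V_M$ and $1\le m\le M$, the routine $\mathtt{Relocate}(z,m,M)$ proceeds as follows.

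1. Keep the $n_1$ entries of $Tz$ of largest modulus, set the others to zero, and apply $S$. Call the result $\tilde z$.
2. Form the finite wavelet approximation $(z-\tilde z)_\eta$ of Lemma 2. Keep its $n_2$ largest terms and call their sum $y$.
3. Return $P(\tilde z+y)$.

The parameters are $n_1=\lceil Cm\log^{3d-1}(2M)\rceil$, $n_2=\lceil Cm\log^{5d-2}(2M)\rceil$ and $\eta=(2M)^{-C}$, with constants fixed in Appendix A.5.

The constructions in the appendix are explicit. They require a number of exact operations on real numbers that is polynomial in $M$. These operations are arithmetic, square roots, comparisons and rounding to dyadic numbers. We make no claim about bit complexity or rounding errors.

## 4. Convergence analysis

The first stage of the relocation reproduces sparse functions exactly, but may amplify errors by a power of $M$. The second stage is stable, but its number of terms grows with the requested accuracy. Since it only has to compensate for a power of $M$, this growth is polylogarithmic in $M$.

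### 4.1. Sparse representations in the energy norm

**Lemma 1 (Knot-adapted transform).** *Let $z\in V_M(Q)$ with $M\ge1$. From the knots of $z$ one can construct linear maps $T:V(Q)\to\mathbb R^n$ and $S:\mathbb R^n\to V(Q)$, with $n\le CM^d$, such that:*

1. *$STz=z$;*
2. *$|Tf|_2\le(2M)^C\|f\|_U$ and $\|Sx\|_U\le(2M)^C|x|_2$ for all $f$ and $x$;*
3. *for every $B\in\mathcal B(Q)$, the vector $TB$ has at most $C\log^{3d-1}(2M)$ nonzero entries;*
4. *$S$ maps each coordinate vector into $V_C(Q)$.*

*Proof.* See Appendix A.2.

The third property holds for all B-splines, including those whose knots are unrelated to the knots of $z$. No bound depends on a mesh size or a mesh ratio.

The next tool is related to Petrushev's Bernstein inequality for univariate free-knot splines [14] and to the Nikol'skii-type property of [11].

**Lemma 2 (Wavelet expansion).** *The completion of $H_0^1(Q)$ in $\|\cdot\|_U$ has a normalised Riesz basis $(\Psi_\lambda)$ with Riesz bounds in $[1/C,C]$. Each $\Psi_\lambda$ is a sum of at most $C$ multiples of B-splines, each of norm at most $C$.*

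*Let $k\ge1$, $g=\sum_\lambda x_\lambda\Psi_\lambda\in V_k(Q)$ and $K=k\log^{d-1}(2k)$. Then*
$$\sum_\lambda|x_\lambda|\le C\sqrt K\,\|g\|_U. \tag{2}$$
*For $0<\eta\le1$, one can select at most $CK\log^d(2K/\eta)$ wavelets such that the $U$-orthogonal projection $g_\eta$ of $g$ onto their span satisfies $\|g-g_\eta\|_U\le\eta\|g\|_U$.*

*Proof.* See Appendix A.3.

**Lemma 3 (Reduction to boxes).** *There are at most $C$ open boxes $Q_\nu\subset\Omega$ and linear maps $P_\nu:V(Q)\to V(Q_\nu)$, depending only on $\Omega$ and $p$, such that*
$$P_\nu V_k(Q)\subset V_{Ck}(Q_\nu),\qquad\|P_\nu f\|_U\le C\|f\|_U,$$
*and $P=\sum_\nu P_\nu$ is the identity on $V(\Omega)$.*

*Proof.* See Appendix A.4.

### 4.2. Effect of the two steps

**Theorem 1 (Quasi-optimal coarsening).** *Let $1\le m\le M$, $z\in V_M$ and $\hat z=\mathtt{Relocate}(z,m,M)$. Then $\hat z$ is a combination of at most $C_1m\log^{5d-2}(2M)$ elements of $\mathcal B(\Omega)$, and*
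$$\|z-\hat z\|_a\le C_2\,\sigma_m(z).$$

*Proof.* See Appendix A.5.

**Lemma 4 (Energy decrease).** *Let $v,w\in V(\Omega)$ with $w-v\in V_k$, $k\ge1$. Let $v_n$ be the result of $n\ge1$ insertions starting from $v$. Then*
$$\|u^\star-v_n\|_a^2\le\|u^\star-w\|_a^2+C\,\frac{k\log^{d-1}(2k)}{n}\,\|w-v\|_a^2 .$$

*Proof.* See Appendix A.6.

The last term involves the distance between $v$ and $w$. It does not involve their coefficients, which can be arbitrarily large because of cancellation.

### 4.3. Global convergence

**Theorem 2 (Nonlinear Céa lemma).** *In the setting of Section 2, there is a constant $C_0$ with the following property. Let $m,N\ge1$ satisfy*
$$\theta:=C_0\,\frac{m\log^{6d-3}(2N)}{N}\le\frac12 .$$
*Run Algorithm 1, with insertions satisfying (1), from any $u_0\in V_N$. Then, for every $\ell$ and every $k\ge0$, we have $u_k\in V_N$ and*
$$\|u^\star-u_k\|_a^2\le(1+4\theta)\inf_{v\in V_m}\|u^\star-v\|_a^2+\theta^k\,\|u^\star-u_0\|_a^2 .$$

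*Proof.* See Appendix A.7.

The condition holds for $N=\lceil Cm\log^{6d-3}(2m)\rceil$ with a suitable $C$. With one further logarithmic factor, the Céa constant $1+4\theta$ tends to one as $m\to\infty$. The infimum need not be attained.

**Corollary 1.** *Under the assumptions of Theorem 2, the following statements hold.*

1. *If $u^\star$ belongs to the closure of $V_m$, then $u_k\to u^\star$ geometrically, with $N$ fixed.*
2. *Suppose that $\|u^\star\|_a\le A$ and $\sigma_j(u^\star)\le Aj^{-s}$ for all $j\ge1$ and some $s>0$. Take $u_0=0$ and the largest admissible $m$. Then, for $k\ge2s\log N$,*
$$\|u^\star-u_k\|_a\le2A\Big(\frac{4C_0\log^{6d-3}(2N)}{N}\Big)^s .$$

*Proof.* See Appendix A.7.

### 4.4. Need for a nonlocal step and for oversampling

Local knot motion alone cannot give Theorem 2. Consider a diffusion-reaction problem whose solution $u^\star\ne0$ is a single B-spline, supported at a positive distance from the initial ones. The load vector then vanishes for all nearby knots. The reduced energy is locally constant, so a gradient method never moves.

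Some oversampling is also unavoidable for efficient algorithms, even when the solution is known explicitly.

**Proposition 1.** *Let $d=p=1$, $\Omega=(0,1)$ and $a(u,v)=\int u'v'$. Let $\ell$ be a finite sum of point loads with rational positions and weights. Unless $\mathrm P=\mathrm{NP}$, there is no constant $\Lambda$ and no algorithm, running in time polynomial in $m$, $k$ and the size of $\ell$, that returns the rational knots and coefficients of some $v\in V_m$ with*
$$\|u^\star-v\|_a\le\Lambda\,\sigma_m(u^\star)+2^{-k}\|u^\star\|_a .$$

*Proof.* See Appendix A.8.

## 5. Conclusion

On Lipschitz unions of boxes, global energy minimisation over overlapping free-knot B-splines reduces, up to polylogarithmic oversampling, to approximate searches over one B-spline, linear solves and an explicit coarsening. The convexity, initialisation and mesh assumptions of the earlier theory are not needed for this reduction.

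The result is asymptotic in nature. We have not optimised the exponent $6d-3$, and we do not know whether oversampling by a constant factor suffices. The conditioning of the linear systems and the effect of quadrature also remain to be analysed.

## Appendix A. Proofs

### A.1. A tool for Lemma 1

A *box* in a product of finite integer intervals is a product of subintervals. The next lemma extends the unbalanced Haar basis [15].

**Lemma 5.** *Let $D=D_1\times\dots\times D_d$ be a product of nonempty finite integer intervals, and let $n=\sum_t|D_t|$. Let*
$$\rho(j)=\prod_{t=1}^d\rho_t(j_t)\cdot\max_{1\le t\le d}\omega_t(j_t)$$
*be positive on $D$, where $\rho_t>0$ and each $\omega_t\ge0$ is non-decreasing. Then $\ell^2(D,\rho)$ has an orthogonal basis that contains the constant function and has the following properties. Each basis element is a combination of at most $C$ indicators of boxes. The indicator of any box has at most $C\log^{2d-1}(2n)$ nonzero coefficients.*

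*Proof.* We use induction on $d$. Sort the disjoint union of the $D_t$ by the values $\omega_t(j_t)$, keeping the order within each $D_t$. Bisect this list recursively. This gives a binary tree of segments with at most $\log(2n)$ levels of interior nodes.

For a segment $F$, put $D_F=\prod_t(D_t\cap F)$. If $F$ has lower and upper halves $F^-$ and $F^+$, then $D_F$ is the disjoint union of the boxes
$$D_{F,\tau}=\prod_{t\in\tau}(D_t\cap F^+)\times\prod_{t\notin\tau}(D_t\cap F^-),\qquad\tau\subset\{1,\dots,d\}.$$
The empty and full sets $\tau$ give $D_{F^-}$ and $D_{F^+}$. Call the other boxes *mixed*; there are none when $d=1$.

On a nonempty mixed box, the maximum of the $\omega_t$ is attained for some $t\in\tau$. The weight is therefore a product of a weight of the same type in the variables of $\tau$ and of univariate weights in the other variables. By induction, the box has a tensor-product orthogonal basis containing its own indicator. In that basis, the indicator of a sub-box has at most $C\log^{2|\tau|-1+d-|\tau|}(2n)\le C\log^{2d-2}(2n)$ nonzero coefficients.

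Attach two families of functions, extended by zero, to each interior node $F$:

- the nonconstant elements of the bases of its nonempty mixed boxes;
- an orthogonal basis of the functions on $D_F$ that are constant on each $D_{F,\tau}$ and orthogonal to $1_{D_F}$.

The second family has fewer than $2^d$ elements. For a leaf $F$, the set $D_F$ has at most one point. Recursion down the tree therefore shows that these functions, together with $1_D$, form an orthogonal basis. Each is a combination of at most $C$ indicators of boxes.

The functions attached to $F$ are orthogonal to every function that is constant on $D_F$. The indicator of a box $\prod_tR_t$ is constant on $D_F$ unless $F$ contains an endpoint of some $R_t$. At most $2d\log(2n)$ interior nodes do so, and each contributes at most $C\log^{2d-2}(2n)$ coefficients. ∎

### A.2. Proof of Lemma 1

In this proof, $\lesssim$ denotes an inequality up to a factor $(2M)^C$. Steps 1–4 concern one coordinate direction.

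**Step 1. Clusters of knots.** Let $X$ consist of $0$, $1$ and the knots of $z$ in this direction, so that $|X|\le CM$. A *span* is an interval between consecutive points of $X$, or one of the half-lines $(-\infty,0]$ and $[1,\infty)$.

We build a Cartesian tree [16] of closed intervals, called *clusters*. The root is $[0,1]$. A cluster $Z$ that is not a point is split into two children by deleting the interior of one of its longest spans $I_Z$. The leaves are the points of $X$. For a non-leaf $Z$, let $h_Z$ be the largest integer power of two not exceeding $|I_Z|$. Then $|Z|\lesssim h_Z$.

Write $\hat Z$ for the parent of $Z$. Each bounded span adjacent to $Z$ was deleted from a cluster containing $\hat Z$. Hence

$$\text{both spans adjacent to a non-root cluster }Z\text{ have length at least }h_{\hat Z}. \tag{3}$$

Following the heavy path decomposition [17], mark in each non-leaf cluster one child that has at least as many points of $X$ as its sibling. The non-root clusters split into maximal *paths* $Z_1\supset\dots\supset Z_q=\{\zeta\}$, in which each cluster after the first is the marked child of its predecessor. Passing to an unmarked child at least halves the number of points. The clusters containing a given point of $X$ therefore lie on at most $C\log(2M)$ paths.

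For a given path, put $Z_0=\hat Z_1$ and $h_j=h_{Z_j}$ for $0\le j<q$. The sequence $(h_j)$ is non-increasing.

**Step 2. A reconstruction formula.** Let $f$ be a spline with breakpoints in $X$. Let $\Delta_Zf$ be the polynomial piece of $f$ on the span to the right of $Z$, minus the piece on the span to its left. For a non-leaf $Z$, this is the sum of the corresponding polynomials of its two children. For the root it is zero.

For a polynomial $g$ of degree at most $p$, define $E_Zg$ as follows. If $Z=\{\zeta\}$, then $E_Zg=g\,1_{(\zeta,\infty)}$. Otherwise $E_Zg$ is the continuous function that vanishes to the left of $I_Z$, equals $g$ to the right of $I_Z$, and is affine on $I_Z$. Telescoping along the tree gives
$$f=\sum_{Z\text{ leaf}}E_Z\Delta_Zf=\sum_{Z\ne\text{root}}(E_Z-E_{\hat Z})\Delta_Zf. \tag{4}$$

A *strand* $\pi$ consists of a path, ending at $\zeta$, and an exponent $r\in\{0,\dots,p\}$. Its index set is $D_\pi=\{1,\dots,q\}$ if $r\ge1$, and $D_\pi=\{1,\dots,q-1\}$ if $r=0$. Strands with an empty index set are discarded. For $j\in D_\pi$, define
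$$e_{\pi j}=(E_{Z_j}-E_{Z_{j-1}})(\cdot-\zeta)^r .$$
This is a spline supported in $Z_{j-1}$. A sum of the $e_{\pi j}$ over consecutive indices telescopes, so it is a spline with at most four breakpoints.

We extend $\Delta_Z$ to arbitrary functions in two ways. Let $\Pi_If$ be the polynomial of degree at most $p$ that best approximates $f$ in $L^2(I)$. For $Z=[x,y]$, put
$$\Delta_Z^hf=\Pi_{[y+h/2,\,y+h]}f-\Pi_{[x-h,\,x-h/2]}f .$$
We call these two intervals the right and left *windows*. On a strand, set
$$h_j^0=h_{j-1},\qquad h_j^1=\begin{cases}h_{j-1}&\text{if }r\ge1,\\ h_j&\text{if }r=0.\end{cases}$$
For $i\in\{0,1\}$, let $c^i_{\pi j}(f)$ be the coefficient of $(\cdot-\zeta)^r$ in $\Delta_{Z_j}^{h_j^i}f$.

By (3), the windows lie in the spans adjacent to $Z_j$. If $f$ is a spline with breakpoints in $X$, both choices of $i$ therefore give the coefficient of $\Delta_{Z_j}f$. Moreover, $\Delta_{\{\zeta\}}f$ vanishes at $\zeta$ by continuity, which accounts for the index omitted when $r=0$. For such $f$, formula (4) becomes
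$$c^0_{\pi j}(f)=c^1_{\pi j}(f),\qquad f=\sum_\pi\sum_{j\in D_\pi}c^0_{\pi j}(f)\,e_{\pi j}. \tag{5}$$

**Step 3. Norm bounds.** Put $A^i_{\pi j}=(h_j^i)^{r+1/2-i}$. We claim that, for $i\in\{0,1\}$ and all $f\in H_0^1(0,1)$,
$$\|e_{\pi j}^{(i)}\|\lesssim A^i_{\pi j},\qquad A^i_{\pi j}\,|c^i_{\pi j}(f)|\lesssim\|f^{(i)}\|, \tag{6}$$
where the superscript $(i)$ denotes the $i$th derivative.

Since $\zeta\in Z_{j-1}$ and $|Z_{j-1}|\lesssim h_{j-1}$, we have $\|e_{\pi j}\|\lesssim h_{j-1}^{r+1/2}$. The polynomial parts contribute $\lesssim r\,h_{j-1}^{r-1/2}$ to $\|e_{\pi j}'\|$. The affine part on $I_{Z_l}$, for $l\in\{j-1,j\}$ with $l<q$, contributes $\lesssim h_l^{r-1/2}$. The larger of these affine bounds occurs at $l=j-1$ if $r\ge1$, and at $l=j$ if $r=0$. This proves the first estimate.

For the second, write $h=h_j^i$. In all cases $|Z_j|\lesssim h$. Each window $I$ thus has length $h/2$ and lies within distance $\lesssim h$ of $\zeta$. By scaling, the coefficient of $(\cdot-\zeta)^r$ in $\Pi_If$ is $\lesssim h^{-r-1/2}\|f\|_{L^2(I)}$ in modulus. This settles $i=0$. For $i=1$, note that $\Delta_Z^h$ annihilates constants and that $\|f-f(\zeta)\|_{L^2(I)}\lesssim h\|f'\|$.

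Finally, the ratio $A^1_{\pi j}/A^0_{\pi j}$ equals $h_{j-1}^{-1}$ if $r\ge1$ and $(h_{j-1}h_j)^{-1/2}$ if $r=0$. In both cases it is non-decreasing in $j$.

**Step 4. Coefficients of an arbitrary B-spline.** Let $b$ be a univariate B-spline with arbitrary knots in $[0,1]$. We prove two facts.

*(a) The coefficients $c^i_{\pi j}(b)$ vanish on all but $C\log(2M)$ strands.*

Indeed, $\Delta^h_{[x,y]}b=0$ unless a knot $\xi$ of $b$ lies in $(x-h,y+h)$. In that case, (3) shows that the cluster contains the largest point of $X$ not exceeding $\xi$, or the smallest point of $X$ not less than $\xi$. The claim follows from the path count in Step 1.

*(b) On each strand, the sequence $c^0_{\pi1}(b),c^1_{\pi1}(b),c^0_{\pi2}(b),c^1_{\pi2}(b),\dots$ changes value at most $4(p+2)$ times.*

Along this sequence the cluster $[x,y]$ shrinks and the dyadic number $h$ does not increase. Consider two successive left windows. If $x$ is unchanged, they either coincide or the second lies to the right of the first. If $x$ increases, the second lies in the span ending at the new $x$, so it again lies to the right of the first.

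After removing repetitions, the left windows are thus ordered and have disjoint interiors. The polynomial $\Pi_Ib$ can change between two successive windows only if the interior of their convex hull contains a knot of $b$. Each knot lies in at most two such interiors. The right windows behave symmetrically, which proves (b).

**Step 5. Tensor products.** Perform this construction in every direction. For a tuple of strands $\boldsymbol\pi=(\pi_1,\dots,\pi_d)$ and $j\in D_{\boldsymbol\pi}=\prod_sD_{\pi_s}$, let $e_{\boldsymbol\pi j}=\bigotimes_se_{\pi_sj_s}$. There are at most $CM^d$ pairs $(\boldsymbol\pi,j)$. Define
$$\omega_0=\kappa_0,\qquad\omega_t(j_t)=\kappa_t\frac{A^1_{\pi_tj_t}}{A^0_{\pi_tj_t}},\qquad W_{\boldsymbol\pi}(j)=\prod_{s=1}^dA^0_{\pi_sj_s}\cdot\max_{0\le t\le d}\omega_t>0.$$
Let $t(j)\in\{0,\dots,d\}$ be the smallest index attaining the maximum. Let $c_{\boldsymbol\pi j}$ be the tensor product of the functionals $c^1_{\pi_sj_s}$ for $s=t(j)$ and $c^0_{\pi_sj_s}$ for $s\ne t(j)$.

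By (6), each univariate functional has the form $f\mapsto\int f^{(i)}\phi$ with $\|\phi\|\lesssim1/A^i_{\pi j}$. Taking tensor products gives, for $f\in V(Q)$,
$$\|e_{\boldsymbol\pi j}\|_U\lesssim W_{\boldsymbol\pi}(j),\qquad W_{\boldsymbol\pi}(j)\,|c_{\boldsymbol\pi j}(f)|\lesssim\kappa_{t(j)}\|\partial_{t(j)}f\|\le\|f\|_U. \tag{7}$$
Applying (5) to each factor of each B-spline in $z$ gives
$$z=\sum_{\boldsymbol\pi,j}c_{\boldsymbol\pi j}(z)\,e_{\boldsymbol\pi j}. \tag{8}$$

Now let $B=\bigotimes_sb_s\in\mathcal B(Q)$. By (a), its coefficient array vanishes for all but $C\log^d(2M)$ tuples $\boldsymbol\pi$. For each tuple,
$$c_{\boldsymbol\pi j}(B)=\prod_sc^0_{\pi_sj_s}(b_s)+\sum_{t=1}^d1_{\{t(j)=t\}}\,\big(c^1_{\pi_tj_t}-c^0_{\pi_tj_t}\big)(b_t)\prod_{s\ne t}c^0_{\pi_sj_s}(b_s).$$
By (b), every factor $c^0$ is piecewise constant with at most $C$ pieces, and the difference $c^1-c^0$ is nonzero for at most $C$ values of $j_t$. For fixed $j_t$, the set $\{t(j)=t\}$ is a box or is empty, because the $\omega_s$ are non-decreasing. The array $j\mapsto c_{\boldsymbol\pi j}(B)$ is therefore a combination of at most $C$ indicators of boxes.

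**Step 6. Conclusion.** Lemma 5 applies on each $D_{\boldsymbol\pi}$ to the weight $W_{\boldsymbol\pi}^2$, with the non-decreasing functions $\max(\omega_0,\omega_t)^2$. Normalise the resulting bases. Let $Tf$ collect the coordinates of the arrays $(c_{\boldsymbol\pi j}(f))_j$ in these bases. Let $S$ convert coordinates back into arrays $(x_{\boldsymbol\pi j})$ and return $\sum x_{\boldsymbol\pi j}e_{\boldsymbol\pi j}$.

Property 1 is (8). Property 2 follows from (7), the bound on the number of indices, and the Cauchy–Schwarz inequality. Property 3 follows from Step 5 and Lemma 5, since $d+(2d-1)=3d-1$. Finally, the sum of the $e_{\boldsymbol\pi j}$ over a box is a tensor product of splines with at most four breakpoints each. This gives property 4. ∎

### A.3. Proof of Lemma 2

**The basis.** We use a univariate wavelet system $(\psi_\mu)$ with dual system $(\tilde\psi_\mu)$ and levels $|\mu|\ge0$. It has the following standard properties.

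- The family $(\psi_\mu)$ is a Riesz basis of $L^2(0,1)$, and $(2^{-|\mu|}\psi_\mu)$ is a Riesz basis of $H_0^1(0,1)$.
- Each $\psi_\mu$ is a sum of at most $C$ multiples $b$ of B-splines, with $\|b^{(i)}\|\le C2^{i|\mu|}$ for $i=0,1$.
- Each $\tilde\psi_\mu$ is bounded by $C2^{|\mu|/2}$ and supported in a closed interval $\Sigma_\mu\subset[0,1]$ of length at most $C2^{-|\mu|}$. A point lies in at most $C$ such intervals per level.
- Unless $\Sigma_\mu$ contains $0$ or $1$, the function $\tilde\psi_\mu$ is orthogonal to polynomials of degree at most $p$.

Such a system is obtained from the biorthogonal spline wavelets of order $p+1$ with continuous duals [18], by odd reflection at both endpoints (the folding described in [19]). For the norm equivalences, see [20, Chapter 3].

Let $\psi_\lambda=\bigotimes_s\psi_{\lambda_s}$. For $f=\sum f_\lambda\psi_\lambda\in H_0^1(Q)$, tensorisation shows that $\|f\|^2$ is equivalent to $\sum f_\lambda^2$, and that $\|\partial_tf\|^2$ is equivalent to $\sum4^{|\lambda_t|}f_\lambda^2$. The functions $\Psi_\lambda=\psi_\lambda/\|\psi_\lambda\|_U$ thus have the stated properties, uniformly in $\kappa$.

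Integration by parts gives
$$|x_\lambda|\le C\sum_{t=0}^d\kappa_t\Big|\int_Q\partial_tg\;\phi^t_\lambda\Big|. \tag{9}$$
Here $\phi^0_\lambda=\bigotimes_s\tilde\psi_{\lambda_s}$. For $t\ge1$, the factor with $s=t$ is replaced by $2^{|\lambda_t|}$ times a primitive of $\tilde\psi_{\lambda_t}$ on $[0,1]$ that is supported in $\Sigma_{\lambda_t}$. This factor is bounded by $C2^{|\lambda_t|/2}$. It is orthogonal to polynomials of degree at most $p-1$ unless $\Sigma_{\lambda_t}$ contains $0$ or $1$.

**Splitting into blocks.** Fix degree bounds $p_1,\dots,p_d\le p$. A *block* is a function $\prod_sg_s(x_s)1_{I_s}(x_s)$, where $I_s\subset[0,1]$ is an interval and $g_s$ is a polynomial of degree at most $p_s$. We claim that any sum $f$ of $k$ blocks can be rewritten as a sum of at most $Ck\log^{d-1}(2k)$ blocks $f_l$ with
$$\sum_l\|f_l\|^2=\|f\|^2.$$

For $d=1$, restrict $f$ to the at most $2k+1$ intervals determined by the endpoints of the blocks. For $d>1$, we use a range tree [21]. Arrange the corresponding intervals in the first direction in a balanced binary tree, and take an orthonormal basis of Alpert type [22] for the piecewise polynomials of degree at most $p_1$. It consists of $p_1+1$ global polynomials and of $p_1+1$ functions for each interior node. The latter are supported on the node, polynomial on each child, and orthogonal to polynomials of degree at most $p_1$.

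Expand $f=\sum_\phi\phi(x_1)f_\phi(x_2,\dots,x_d)$ in this basis. Apart from the global polynomials, a block contributes only at nodes that contain one of its endpoints in their interior. Hence $f_\phi$ is a sum of $k_\phi\le k$ blocks, with $\sum_\phi k_\phi\le Ck\log(2k)$. Apply the induction hypothesis to each $f_\phi$, and split each $\phi$ into its at most two polynomial pieces. This proves the claim.

**Decay of the coefficients.** The function $\partial_tg$ is a sum of at most $Ck$ blocks, of degree at most $p-1$ in direction $t$ if $t\ge1$. Split it into at most $CK$ blocks $f_l$ as above. Then $\sum_l\|f_l\|\le C\sqrt K\|\partial_tg\|$.

Consider a univariate factor $b$ of such a block, supported on $I$, and the corresponding factor $\phi_\mu$ of $\phi^t_\lambda$. The integral $\int b\phi_\mu$ vanishes unless $\Sigma_\mu$ contains $0$, $1$ or an endpoint of $I$. This leaves at most $C$ indices per level. For these, the bound $\|b\|_{L^\infty}\le C|I|^{-1/2}\|b\|$ gives
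$$\Big|\int b\phi_\mu\Big|\le C\,2^{-\frac12\left|\,|\mu|+\log|I|\,\right|}\,\|b\| .$$
Summing over all indices, blocks and $t$ in (9) proves (2).

Let $L\ge1$. For each block, retain only the indices described above that also satisfy $\big|\,|\lambda_s|+\log|I_s|\,\big|\le L$ in every direction. In total, at most $CKL^d$ indices are retained. The remaining coefficients satisfy
$$\sum|x_\lambda|\le C2^{-L/2}\sqrt K\,\|g\|_U.$$
For $L=C\log(2K/\eta)$, the right-hand side is at most $\eta\|g\|_U$. This bounds the error of the truncated expansion, and hence that of the orthogonal projection. ∎

### A.4. Proof of Lemma 3

Reflections are a standard means of building tensor-product bases on unions of boxes [23]. We combine them with a partition of unity that preserves the polynomial degree.

A piecewise affine change of each coordinate makes the grid the integer grid. It changes norms and numbers of B-splines by at most a factor $C$. On the reference interval $[0,1]$, define
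$$(Yf)(x)=xf(x)-(p+1)\Big(\int_0^xf-x\int_0^1f\Big).$$
This operator is bounded on $L^2$ and on $H^1$, with $(Yf)(0)=0$ and $(Yf)(1)=f(1)$. It maps continuous piecewise polynomials of degree at most $p$ to functions of the same kind, without new breakpoints, because the terms of degree $p+1$ cancel.

Apply $Y$ on every unit interval. For an integer $n$, let $\chi_nf$ equal $Yf$ on $[n-1,n]$, equal $f-Yf$ on $[n,n+1]$, and vanish elsewhere. Then $\chi_n$ preserves continuity, and $\sum_n\chi_n$ is the identity.

For a grid vertex $\mathbf n$, put $\chi_{\mathbf n}=\bigotimes_t\chi_{n_t}$. The function $\chi_{\mathbf n}f$ is supported in the $2^d$ cells around $\mathbf n$. It vanishes on every cell on which $f$ vanishes.

Move $\mathbf n$ to the origin and label these cells by sign vectors $s\in\{-,+\}^d$, ordered componentwise. Let $O_{\mathbf n}$ be the set of labels of the cells contained in $\overline\Omega$. After reflecting some axes, we may assume that
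$$s\in O_{\mathbf n}\ \text{ and }\ s'\ge s\quad\Longrightarrow\quad s'\in O_{\mathbf n}. \tag{10}$$

This is clear if $\mathbf n\notin\partial\Omega$. Otherwise, the Lipschitz condition gives an open cone of directions along which points of $\Omega$ near $\mathbf n$ remain in $\Omega$ for a short time. Choose a direction in this cone with no zero component, and reflect the axes so that all its components are positive. Starting close to the hyperplane $x_t=0$, one can cross that hyperplane alone. This changes $s_t$ from $-$ to $+$ and proves (10).

For univariate functions supported in $[-1,1]$, define
$$(R^-f)(x)=f(-|x|),\qquad R^+f=f-R^-f,$$
and let $R^s=\bigotimes_tR^{s_t}$. These $2^d$ operators sum to the identity. The function $R^s\chi_{\mathbf n}f$ is supported in the box formed by the cells $s'\ge s$. It depends only on the values of $f$ on the cells $s'\le s$.

Take $P_\nu=R^s\chi_{\mathbf n}$ for the pairs $\nu=(\mathbf n,s)$ with $s\in O_{\mathbf n}$. By (10), the corresponding boxes lie in $\overline\Omega$. If $f$ is supported in $\overline\Omega$ and $s\notin O_{\mathbf n}$, then (10) shows that $R^s\chi_{\mathbf n}f=0$. Thus $Pf=f$ for such $f$.

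Each $P_\nu$ is a tensor product of univariate operators. These map a B-spline to a continuous, compactly supported piecewise polynomial of degree at most $p$ with at most $C$ breakpoints. They are bounded in $L^2$ and, by the Poincaré inequality, in the $H_0^1$ seminorm. Hence $P_\nu V_k(Q)\subset V_{Ck}(Q_\nu)$, and $\|\partial_tP_\nu f\|\le C\|\partial_tf\|$ for every $t$. ∎

### A.5. Proof of Theorem 1

Fix $w\in V_m$ and put $\delta=\|z-w\|_U$. Choose the constant in $n_1$ as in Lemma 1(3), so that $Tw$ has at most $n_1$ nonzero entries. Keeping the largest entries gives a best $n_1$-term approximation in the Euclidean norm. By Lemma 1(1) and (2), there is a constant $\gamma$ such that
$$\|z-\tilde z\|_U\le(2M)^C|Tz-Tw|_2\le(2M)^\gamma\delta .$$
Set $\eta=(2M)^{-\gamma}$, $f=z-\tilde z$ and $g=w-\tilde z$. Then
$$\|f\|_U\le\delta/\eta,\qquad\|g\|_U\le2\delta/\eta,\qquad\|f-g\|_U=\delta .$$
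Lemma 2 gives $\|f-f_\eta\|_U\le\delta$ and $\|g-g_\eta\|_U\le2\delta$. Therefore $\|f_\eta-g_\eta\|_U\le4\delta$.

By Lemma 1(4), we have $g\in V_k(Q)$ with $k\le Cm\log^{3d-1}(2M)$. Since $m\le M$, the number of wavelets in $g_\eta$ is at most
$$Cm\log^{(3d-1)+(d-1)+d}(2M)=Cm\log^{5d-2}(2M).$$
Choose $n_2$ to be this bound, rounded up. It does not depend on $w$.

In a Riesz basis, keeping the $n_2$ largest terms is optimal among $n_2$-term approximations up to a constant. Thus $\|f_\eta-y\|_U\le C\|f_\eta-g_\eta\|_U\le C\delta$, and $\|f-y\|_U\le C\delta$. Since $Pz=z$, Lemma 3 yields
$$\|z-\hat z\|_U=\|P(f-y)\|_U\le C\delta .$$
The function $\hat z$ consists of at most $C(n_1+n_2)$ elements of $\mathcal B(\Omega)$. Pass to the energy norm and take the infimum over $w$. ∎

### A.6. Proof of Lemma 4

Write $w-v=\sum_\nu P_\nu(w-v)$ and apply Lemma 2 on each box $Q_\nu$. The rescaling only changes $\kappa$, on which the constants do not depend. We obtain an absolutely convergent expansion $w-v=\sum_lc_lB_l$, with $B_l\in\mathcal B(\Omega)$ and
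$$\sum_l\|c_lB_l\|_a\le A:=C\big(k\log^{d-1}(2k)\big)^{1/2}\|w-v\|_a .$$

The rest is the argument of [8]. If $A=0$, the claim follows because insertion does not increase the energy. Otherwise, let $v_0=v$ and
$$E_i=\|u^\star-v_i\|_a^2-\|u^\star-w\|_a^2,\qquad\mu_i=\sup_{B\in\mathcal B(\Omega)}\frac{|a(u^\star-v_i,B)|}{\|B\|_a}.$$
We have $a(u^\star-v_i,v_i-v)=0$. This is trivial for $i=0$ and is Galerkin orthogonality for $i\ge1$. Hence
$$E_i\le E_i+\|w-v_i\|_a^2=2a(u^\star-v_i,w-v_i)=2a(u^\star-v_i,w-v)\le2A\mu_i .$$
Condition (1) gives $E_{i+1}\le E_i-\mu_i^2/2$.

If $E_n\le0$, there is nothing to prove. Otherwise $E_0,\dots,E_n$ are positive and $E_{i+1}\le E_i-E_i^2/(8A^2)$. It follows that $1/E_{i+1}\ge1/E_i+1/(8A^2)$, and so $E_n\le8A^2/n$. ∎

### A.7. Proofs of Theorem 2 and Corollary 1

Take $C_0\ge C_1$. Since $6d-3\ge5d-2$, the condition $\theta\le1/2$ implies $m\le N$ and
$$C_1m\log^{5d-2}(2N)\le N/2.$$
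By Theorem 1, step 1 of Algorithm 1 leaves at most $\lfloor N/2\rfloor$ B-splines. All iterates therefore lie in $V_N$.

Let $\epsilon_k=\|u^\star-u_k\|_a$, let $v=\mathtt{Relocate}(u_k,m,N)$, and fix $w\in V_m$. Theorem 1 gives
$$\|w-v\|_a\le(1+C_2)\|w-u_k\|_a\le(1+C_2)\big(\|u^\star-w\|_a+\epsilon_k\big).$$
The difference $w-v$ has at most $(1+C_1)m\log^{5d-2}(2N)$ terms, and also at most $2N$ terms. Apply Lemma 4 with $n=\lceil N/2\rceil$, and recall that step 3 does not increase the error. For $C_0$ large enough,
$$\epsilon_{k+1}^2\le\|u^\star-w\|_a^2+\theta\big(\|u^\star-w\|_a^2+\epsilon_k^2\big).$$
Taking the infimum over $w$ and iterating, we find
$$\epsilon_k^2\le\frac{1+\theta}{1-\theta}\,\sigma_m(u^\star)^2+\theta^k\epsilon_0^2 .$$
Since $(1+\theta)/(1-\theta)\le1+4\theta$ for $\theta\le1/2$, this proves Theorem 2.

The first part of Corollary 1 is the case $\sigma_m(u^\star)=0$. In the second part, the largest admissible $m$ satisfies $m\ge N/(4C_0\log^{6d-3}(2N))$. The theorem then gives
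$$\epsilon_k^2\le3A^2m^{-2s}+A^2N^{-2s}\le4A^2m^{-2s}.\qquad∎$$

### A.8. Proof of Proposition 1

Numerical matching with target sums is NP-complete for distinct integers [24]. An instance consists of distinct positive integers $a_i,b_i,c_i$, for $1\le i\le m$, with $\sum a_i+\sum b_i=\sum c_i$. The question is whether they can be grouped into $m$ triples, each with one number from each list, that satisfy $a+b=c$.

Let $L$ be an integer exceeding all these numbers. We work on $(0,6L)$, which can be rescaled to $(0,1)$. Choose the load so that
$$(u^\star)''=\sum_i\big(\delta_{2a_i}+\delta_{2b_i+4L}-2\delta_{c_i+2L}\big).$$
This measure has zero mass and zero first moment. So $u^\star$ is a compactly supported linear spline with $3m$ kinks at distinct integers, and $\|u^\star\|_a\le2m\sqrt{6L}$. If a grouping exists, each triple defines a multiple of a hat function, and $u^\star\in V_m$.

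Conversely, suppose that $v\in V_m$ satisfies $\|u^\star-v\|_a\le\epsilon:=1/(100L)$. Every kink has a knot of $v$ within distance $1/100$, since otherwise the squared error would be at least $1/200$. The $m$ hat functions have $3m$ knots in total, so each kink has exactly one nearby knot and there are no other knots.

Compare $v'$ with $(u^\star)'$ on the two intervals at distance between $1/100$ and $1/2$ from a kink. This shows that their corresponding jumps differ by at most $3\epsilon$.

The three slope jumps of a hat function have zero sum and zero first moment. The first condition forces the matching jumps of $(u^\star)'$ to be $1,1,-2$, at integers $x,x',y$ respectively. The second gives
$$|x+x'-2y|\le\tfrac4{100}+54L\epsilon<1,$$
so $x+x'=2y$. Since $4L<2y<6L$, one of $x,x'$ comes from the first list and the other from the second. The identity then reads $a+b=c$, and the hat functions give a grouping.

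Run the supposed algorithm with $k=O(\log(mL))$ such that $2^{-k}\|u^\star\|_a\le\epsilon$. Its error, which can be checked exactly, is at most $\epsilon$ if and only if a grouping exists. This decides the matching problem in polynomial time. ∎
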